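# The Value of Anticipation in Scheduling Multistage Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage job reveals information about its size while it runs. The optimal M/G/1 policy for such jobs, computed and analyzed by Scully, Harchol-Balter, and Scheller-Wolf, *anticipates* this information: a job's priority depends on how its size distribution may change later. A simpler policy only *reacts*, applying the single-stage Gittins formula to each job's current remaining size distribution. The two policies' indices can differ by an arbitrarily large factor.

We show that anticipation is worth at most a factor of $e/(e-1)\approx 1.582$ in mean queueing time and mean response time. This holds at every load when stage sizes are exponential or finitely supported. For continuous stage sizes, a variant of the reacting policy loses at most a further factor $1+\varepsilon$. For queueing time the constant is optimal among all priority rules based on current size distributions, both for two jobs in isolation and in steady state with jobs arriving in pairs. For mean response time with single Poisson arrivals, we construct jobs on which the reacting policy loses a factor greater than $7/5$.

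## 1 Introduction

A scheduler often learns about a job by running it. The *multistage job* model of Scully, Harchol-Balter, and Scheller-Wolf [1] makes this precise: a job passes through a random sequence of stages, and the scheduler observes the current stage and its age. That paper shows how to compute the optimal policy, the *multistage Gittins policy* (MGP), and finds its mean response time.

MGP uses stage structure in two ways.

- It *reacts*. When a stage ends, the job's remaining size distribution changes, and its priority changes with it.
- It *anticipates*. Of two jobs with the same remaining size distribution, MGP may prefer one because serving it will reveal more.

Anticipation is the hard part. It requires a model of everything that might be learned about a job, and it is the reason for the composition law of [1]. Reacting requires only the current remaining size distribution, to which one can apply the single-stage Gittins formula [2]. We call the result the *re-solving Gittins policy* (RGP). It is an instance of open-loop feedback control [3], and the Hermes scheduler for multistage language model applications takes essentially this approach [4].

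The experiments in [1] compare MGP with policies that neither react nor anticipate, so they do not separate the two effects.

> How much can a scheduler gain by *anticipating* information instead of only reacting to it?

We show that the gain is bounded by a small constant, and we find the best possible constant for queueing time.

### 1.1 Background and Challenges

The usual way to analyze an inexact Gittins policy is to show that its indices are within a constant factor of the true ones [5]. This fails here, because a short diagnosis stage can improve a job's true index by an arbitrary factor without changing its size distribution (Section 5.1).

We instead show that postponing a job until RGP selects it forfeits only a bounded fraction of a certain single-job value. The main obstacle is to transfer this statement to a queue with arrivals without losing a factor that depends on the load.

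### 1.2 Contributions

- We prove that RGP is an *$e/(e-1)$-approximation* when stage sizes are exponential or finitely supported. A simpler rule based on a truncated mean has the same guarantee, and it covers continuous stage sizes up to a factor $1+\varepsilon$ (Section 3).
- We derive both bounds from an *approximation criterion* that is checked one job state at a time and does not involve the load (Section 4).
- We show that *no priority rule based on current size distributions has a better constant* for queueing time, either for two jobs in isolation or with arrivals in pairs (Section 5.1).
- We show that with single Poisson arrivals, RGP's *mean response time* can exceed the optimum by a factor greater than $7/5$ (Section 5.2). We do not determine the exact constant for this case.

### 1.3 Related Work

Two approximation results for single-stage jobs are closest to ours. Scully and van Kreveld [5, Theorem 5.9] show that distorting Gittins ranks by a factor $q$ costs at most a factor $q$. Our criterion is satisfied by such distortions, but it also permits unbounded ones. Scully, Harchol-Balter, and Scheller-Wolf [6] give a 5-approximation, monotonic SERPT, that avoids the optimization in the Gittins formula. Our truncated-mean rule also avoids it, has ratio arbitrarily close to $e/(e-1)$ in their setting, and extends to multistage jobs. We know of no earlier constant bound for RGP.

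Local approximation [7, 8] also turns single-process guarantees into global ones. It concerns selection problems without arrivals, in which one commits to actions and then uses exact indices. The constant $1-1/e$ appears in that literature for a different reason [9]. Our jobs have no actions, and it is the indices that are wrong.

We take bypass costs, the interference integral, and the decomposition of a busy period into pairs from [1, Section 5 and Appendix D], which builds on Whittle [10]. Our new ingredient is to truncate the interference integral at the largest rank served so far.

## 2 System Model

### 2.1 Jobs and Arrivals

Jobs are as in [1]. There are finitely many stages, forming an acyclic Markov chain. Each stage has a positive random size with finite mean, and all sizes and transitions are independent. A job's *state* $z=\langle i,x\rangle$ consists of its stage $i$ and the age $x$ of that stage. We write $X_z$ for the total remaining size in state $z$.

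Batches of jobs arrive as a Poisson process of rate $\lambda\ge0$. The batches are i.i.d. lists of initial stages, of bounded length. The M/G/1 queue of [1] is the case of *single arrivals*. We assume that the load $\rho$, the expected work arriving per unit time, is less than 1.

### 2.2 Policies and Ranks

A *policy* is nonanticipating in the usual sense: it does not see future random outcomes. It never idles, serves one job at a time, and preempts finitely often in a busy period. Section 4.2 explains why our steady-state bounds for single arrivals also hold against processor sharing.

Let $Q$ be the total time that jobs spend waiting until the system first empties. A policy is a *$c$-approximation* if, from every initial list of jobs, its $\mathbf E[Q]$ is at most $c$ times that of every other policy.

In steady state, policies restart with each busy period. The number of jobs in a busy period does not depend on the policy. A $c$-approximation is therefore within a factor $c$ of optimal for mean queueing time, and hence also for mean response time.

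A *rank function* $h$ assigns each state a positive number. It is *distributional* if $h(z)$ depends only on the distribution of $X_z$.

**Definition 2.1.** A rank function is *tame* if the ages of each stage can be partitioned into intervals $[x_k,x_{k+1})$ such that the rank is nonincreasing on each interval and a job almost surely enters only finitely many of them.

For tame $h$, the *$h$-policy* always serves a job of least rank, breaking ties in order of arrival. It needs to make a decision only at arrivals, stage transitions, and the breakpoints $x_k$.

### 2.3 Single-Job Profit

Suppose we serve one job, paying for the time spent, and may give up on it for a penalty $r\ge0$. The optimal expected cost from state $z$ is the *bypass cost*

$$\phi_z(r)=\inf_\tau\ \mathbf E\big[\tau+r\,\mathbf 1\{\text{job unfinished at }\tau\}\big],$$

where $\tau$ ranges over stopping times. A finished job has bypass cost 0. The single-job profit (SJP) function of [1] is $V_z(r)=r-\phi_z(r)$.

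The function $\phi_z$ is concave and nondecreasing, with $0\le\phi_z(r)\le\min\{r,\mathbf E[X_z]\}$. In particular, $\phi_z(r)/r$ is nonincreasing. The *SJP index* is

$$M_z=\sup\{r\ge 0:\phi_z(r)=r\},$$

and MGP serves the job of least SJP index [1]. We need the following standard fact from optimal stopping.

**Lemma 2.2.** *Let $z(t)$ be the state, after service $t$, of a job started in $z$. For every stopping time $\tau$ not exceeding the job's completion time,*

$$\mathbf E[\tau+\phi_{z(\tau)}(r)]\ge\phi_z(r).$$

*Equality holds if almost surely $M_{z(t)}<r$ for all $t<\tau$.*

*Proof.* See Appendix A.

## 3 Bounding the Value of Anticipation

We study two distributional ranks.

**Definition 3.1.** The *re-solved rank*, which defines RGP, is

$$\overline M_z=\inf_{b>0}\frac{\mathbf E[\min\{X_z,b\}]}{\mathbf P\{X_z\le b\}}.$$

The *truncated-mean rank* $U_z$ is the solution $u>0$ of

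$$\mathbf E[\min\{X_z,u\}]=(1-1/e)\,u.$$

The solution exists and is unique, because $\mathbf E[\min\{X_z/u,1\}]$ falls continuously from 1 to 0 and is strictly decreasing once it is below 1. Both ranks are nondecreasing in $X_z$ under the usual stochastic order.

**Theorem 3.2 (Value of Anticipation).**

1. *If each stage size is exponential or finitely supported, then $\overline M$ and $U$ are tame, and their policies are $\frac{e}{e-1}$-approximations.*
2. *If each stage size is atomless or finitely supported, then for every $\varepsilon>0$ there is a tame rank $h$ with $U\le h\le(1+\varepsilon)U$. Every such rank gives a $(1+\varepsilon)\frac e{e-1}$-approximation. The same holds with $\overline M$ in place of $U$, provided $\overline M$ is positive and continuous in age on the atomless stages.*

We deduce this from the following criterion, which we prove in Section 4.

**Theorem 3.3 (Approximation Criterion).** *Let $h$ be tame and let $0<\beta\le1$. If every state $z$ satisfies*

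$$M_z\le h(z)\qquad\text{and}\qquad\phi_z(h(z))\ge\beta\,h(z),$$

*then the $h$-policy is a $(1/\beta)$-approximation.*

The first condition says that $h$ never overrates a job. The second says that at reward $h(z)$, the single-job profit is at most a fraction $1-\beta$ of the reward. The next lemma verifies both conditions, whatever the later stages might reveal.

**Lemma 3.4.** *Every state satisfies $M_z\le\overline M_z\le U_z$ and $\phi_z(U_z)\ge(1-1/e)U_z$.*

*Proof.* Let $m(b)=\mathbf E[\min\{X_z,b\}]$. Giving up after time $b$ shows that

$$\phi_z(r)\le r+m(b)-r\,\mathbf P\{X_z\le b\}.$$

If $r>\overline M_z$, the right side is less than $r$ for some $b$. Hence $M_z\le\overline M_z$.

Write $g=\overline M_z$, which we may assume is positive. By its definition, almost every $b$ satisfies

$$m'(b)=1-\mathbf P\{X_z\le b\}\ge1-m(b)/g.$$

Multiplying by $e^{b/g}$ and integrating gives $m(b)\ge g(1-e^{-b/g})$. This comparison with the exponential distribution is familiar from reliability theory [11]. Taking $b=g$ gives $g\le U_z$.

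Finally, every stopping rule pays either $X_z$ or at least $r$, so $\phi_z(r)\ge m(r)$. Take $r=U_z$. ∎

*Proof of Theorem 3.2.* If $\overline M\le h\le(1+\varepsilon)U$ with $\varepsilon\ge0$, then Lemma 3.4 gives $M\le h$ and

$$\frac{\phi_z(h(z))}{h(z)}\ge\frac{\phi_z((1+\varepsilon)U_z)}{(1+\varepsilon)U_z}\ge\frac{1-1/e}{1+\varepsilon}.$$

By Theorem 3.3, only tameness remains to be checked.

During an exponential stage, the distribution of $X_z$ is constant. Between support points of a finitely supported stage, $X_z$ decreases deterministically. In both cases the two ranks are nonincreasing. They are positive because $X_z$ dominates either an exponential variable or a positive constant. This proves part 1.

During an atomless stage, the distribution of $X_z$ is weakly continuous on the ages reached with positive probability, so $U$ is positive and continuous there. The stage almost surely ends at one of these ages. By uniform continuity on compact intervals, we can round $U$ up, by a factor of at most $1+\varepsilon$, to a step function with locally finitely many steps. The same rounding works for any positive continuous rank. This proves part 2. ∎

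## 4 Queueing Time Analysis

To prove Theorem 3.3, we

- write $Q$ as a sum of interferences between pairs of families of jobs (Section 4.1);
- state upper and lower bounds for one pair in terms of a single integral (Section 4.2); and
- prove these bounds using a truncated version of the integral (Sections 4.3 and 4.4).

### 4.1 Families and Interference

**Definition 4.1.** The *founders* at time 0 are the jobs initially present. The founders at an arrival instant are the arriving jobs and the job that was in service. A founder's *family* consists of the founder and, recursively, every job that arrives later while a member of the family is in service.

Two families founded at the same instant are *rivals*. Their *interference* $D$ is the total time, from that instant on, that members of either family spend waiting while the other family is in service.

**Lemma 4.2.** *Under every policy, $Q$ is the sum of $D$ over all pairs of rivals.*

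*Proof.* Consider a family with founder $j$. If no further batch arrives during $j$'s service, the family is $\{j\}$. Otherwise it is the disjoint union of the families founded when the next such batch arrives. The families therefore form a tree whose root is the whole busy period and whose leaves are the jobs.

Any two jobs are separated by exactly one pair of rivals, just below their lowest common ancestor. The two jobs are not both present before those rivals are founded. Thus each moment at which one job waits for another is counted exactly once. ∎

We may generate a busy period by giving each job its own state path and its own Poisson process of batches, run on the job's service clock. This produces the correct arrival process, because exactly one clock runs at a time.

In this construction, the families and their founders' states *do not depend on the policy*. Given the history at their founding, two rivals have independent total numbers of members. These numbers have finite means because $\rho<1$.

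### 4.2 The Interference Integral

Following [1], we adjust bypass costs for arrivals by defining

$$\rho[r]=\lambda\,\mathbf E\Big[\sum_{z\in\text{batch}}\phi_z(r)\Big],\qquad s[r]=\frac r{1-\rho[r]},\qquad C_z(s[r])=\frac{\phi_z(r)}{1-\rho[r]}.$$

Since $\rho[r]\le\rho<1$, the map $r\mapsto s[r]$ is an increasing homeomorphism of $[0,\infty)$. Note that

$$\frac{C_z(s[r])}{s[r]}=\frac{\phi_z(r)}r\le1.\tag{1}$$

The load cancels in (1), which is why it does not appear in Theorem 3.3.

**Lemma 4.3.** *Each $C_z$ is concave and nondecreasing.*

*Proof.* See Appendix A.

Write $I(f,g)=\int_0^\infty f'(s)g'(s)\,ds$.

**Proposition 4.4.** *Consider rivals whose founders are in states $z$ and $z'$, and condition on the history up to their founding.*

1. *Every policy has $\mathbf E[D]\ge I(C_z,C_{z'})$.*
2. *Under the hypotheses of Theorem 3.3, the $h$-policy has $\mathbf E[D]\le I(C_z,C_{z'})/\beta$.*

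*Proof of Theorem 3.3.* Let $\Phi$ be the expected sum of $I(C_z,C_{z'})$ over all pairs of rivals. It does not depend on the policy. By Lemma 4.2 and Proposition 4.4, every policy has $\mathbf E[Q]\ge\Phi$, and the $h$-policy has $\mathbf E[Q]\le\Phi/\beta$. ∎

Suppose that jobs arrive singly in state $a$ and that one such job starts the busy period. The expected number of jobs served is $1/(1-\rho)$, and

$$(1-\rho)\Phi=\lambda\,\mathbf E\Big[\int_0^{X_a}I(C_{z(t)},C_a)\,dt\Big].$$

After the substitution $s=s[r]$, the right side is the mean queueing time of MGP given in [1, Theorem 5.1]. Our steady-state bounds for single arrivals therefore hold against MGP itself, which is optimal even when processor sharing is allowed [1, 12].

### 4.3 Truncating the Integral

Fix a grid $0<r_1<\dots<r_n$ and put $s_j=s[r_j]$. Let $f$ and $g$ be concave, nondecreasing, Lipschitz functions that vanish at 0. For $1\le k\le n$, define

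$$I_k(f,g)=\frac{f(s_k)g(s_k)}{s_k}+\sum_{j=k+1}^n\frac{\big(f(s_j)-f(s_{j-1})\big)\big(g(s_j)-g(s_{j-1})\big)}{s_j-s_{j-1}},$$

and set $I_{n+1}=0$. This is the integral $I$ over $[0,s_n]$, with each function replaced by its linear interpolant through $0,s_k,s_{k+1},\dots,s_n$.

To *refine the grid* means to take $r_j=j2^{-\ell}$ for $1\le j\le4^\ell$ and let $\ell\to\infty$.

**Lemma 4.5.**

1. *We have $I\ge I_1\ge I_2\ge\dots\ge I_{n+1}=0$, and $I_1\to I$ as the grid is refined.*
2. *For $k\le n$, we have $I_k(f,g)=\sum_{j\ge k}w_jf(s_j)$, where the weights $w_j$ are nonnegative, do not depend on $f$, and sum to $g(s_k)/s_k$.*

*Proof.* Each step in the chain either replaces two nonincreasing derivatives by their averages over intervals, discards a nonnegative part of the integral, or does both. By Chebyshev's integral inequality, averaging cannot increase the integral of the product. As the grid is refined, the slopes of the interpolants converge almost everywhere to $f'$ and $g'$. Fatou's lemma then gives $\liminf I_1\ge I$.

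For part 2, let $\gamma_j$ be the slope of $g$'s interpolant on the piece ending at $s_j$, and let $\gamma_{n+1}=0$. Summation by parts gives $w_j=\gamma_j-\gamma_{j+1}\ge0$. These weights sum to $\gamma_k=g(s_k)/s_k$. ∎

### 4.4 Bounding the Interference

Fix two rivals. Divide time after their founding into *rounds* by cutting at every arrival, stage transition, and change of the job in service. For the $h$-policy, also cut at the breakpoints of Definition 2.1.

A family changes only while it is served, so we keep only the rounds in which one of the two rivals is served. Round $m$ has length $L_m$. Let $\nu_m$ be the number of jobs present in the rival that waits during that round. Then $D=\sum_m\nu_mL_m$.

A family's *profile* is the sum of the functions $C_z$ over its members currently present.

**Lemma 4.6.** *Let $f$ and $f^+$ be the served family's profiles at the start and end of round $m$. Given the history at the start of the round,*

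$$\mathbf E[f^+(s[r])]\ge f(s[r])-\mathbf E[L_m].$$

*Equality holds if the served job's SJP index stays below $r$ during the round.*

*Proof.* Given all randomness other than the served job's future path, $L_m$ is a stopping time of that path. By Lemma 2.2, the job's bypass cost changes by at least $-\mathbf E[L_m]$ in expectation, with equality in the stated case.

The round ends with an arrival with probability $\lambda\mathbf E[L_m]$, and the arriving batch is independent of the past. Arrivals thus add $\rho[r]\,\mathbf E[L_m]$ to the family's expected total bypass cost. Add the two changes and divide by $1-\rho[r]$. ∎

*Proof of Proposition 4.4.* Let $f_m$ and $g_m$ be the two profiles at the start of round $m$. After the last round, set both profiles and $L_m$ to zero. For $k\le n$, define

$$c_m(k)=\sum_{y}\frac{\phi_y(r_k)}{r_k}\le\nu_m,$$

where $y$ ranges over the job states in the waiting family. Put $c_m(n+1)=0$.

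The waiting family's profile is constant during a round. By (1), the symmetry of $I_k$, and Lemmas 4.5 and 4.6,

$$\mathbf E\big[I_k(f_{m+1},g_{m+1})+c_m(k)L_m\;\big|\;\text{history at the start of round }m\big]\ge I_k(f_m,g_m).\tag{2}$$

Only the grid points $r_j\ge r_k$ enter $I_k$. Hence (2) is an equality if the served job's SJP index stays below $r_k$. It is trivially an equality if $k=n+1$.

*Part 1.* Sum (2) over the first $m$ rounds with $k=1$ to obtain

$$\mathbf E[D]\ge I_1(C_z,C_{z'})-\mathbf E[I_1(f_{m+1},g_{m+1})].$$

The last integrand is eventually zero. By (1) and Lemma 4.5, it is at most $s_n$ times the product of the two families' total numbers of members. That product is integrable by Section 4.1. Let $m\to\infty$ using dominated convergence, and then refine the grid.

*Part 2.* Let $\theta_m$ be the largest rank of the served job at the start of rounds $1,\dots,m$. We claim that

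$$\text{during round } m\text{, every job in the waiting family has rank at least }\theta_m.\tag{3}$$

If round $m$ starts at rank $\theta_m$, as the first round does, then (3) holds because the policy serves a job of least rank. Otherwise, round $m$ starts at a rank below $\theta_m=\theta_{m-1}$. By induction, the family that waited in round $m-1$ has no job of such a low rank. It therefore waits again, unchanged, and (3) follows.

Let $k_m$ be the least $k$ with $r_k>\theta_m$, or $n+1$ if there is none. The served job's rank does not increase during the round, so its SJP index is at most $\theta_m$ throughout. Thus (2) is an equality for $k=k_m$.

Since $k_{m+1}\ge k_m$, Lemma 4.5 gives $I_{k_{m+1}}\le I_{k_m}$. It follows that

$$I_{k_m}(f_m,g_m)+\sum_{j<m}c_j(k_j)L_j$$

is a nonnegative supermartingale whose initial value is at most $I(C_z,C_{z'})$. Therefore

$$\mathbf E\Big[\sum_mc_m(k_m)L_m\Big]\le I(C_z,C_{z'}).$$

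Now refine the grid, which does not affect the schedule. For each round, $r_{k_m}\to\theta_m$. Using (3) and the monotonicity of $\phi_y(r)/r$,

$$c_m(k_m)\to\sum_y\frac{\phi_y(\theta_m)}{\theta_m}\ge\sum_y\frac{\phi_y(h(y))}{h(y)}\ge\beta\nu_m.$$

Fatou's lemma yields $\beta\,\mathbf E[D]\le I(C_z,C_{z'})$. ∎

## 5 Lower Bounds

Both of our constructions resemble the repair job of [1], in which diagnosis reveals how long the repair will take.

### 5.1 The Constant Is Optimal for Queueing Time

**Theorem 5.1.** *Let $h$ be any map from size distributions to ranks, and let $c<e/(e-1)$. There are two jobs, with only exponential stages, for which both of the following hold.*

1. *With these two jobs present and no arrivals, the $h$-policy's expected total queueing time exceeds $c$ times the optimum.*
2. *If the two jobs arrive as a batch at a sufficiently small rate, the $h$-policy's mean queueing time exceeds $c$ times the optimum.*

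*Proof.* Fix $\delta>0$. Suppose first that $h$ is not constant on exponential distributions. Moving in small steps between two means of different rank, we find means $\mu,\mu'$ with $|\mu/\mu'-1|<\delta$ such that the exponential with mean $\mu$ has strictly smaller rank. If instead $h$ is constant on exponentials, take $\mu=\mu'$ and list the job of mean $\mu$ first. In either case, choose time units so that $\mu'=1$.

The *opaque* job $\mathtt O$ has one exponential stage of mean $\mu$.

The *repair* job $\mathtt R$ consists of $N$ independent exponential phases of mean $1/n$, where $\mathbf P\{N>k\}=(1-1/n)^k$. Its total size is exponential with mean 1. The first phase is the diagnosis. At its end we learn $N$ if $N\le n$, and otherwise we learn only that $N>n$. In the latter case we represent the remaining work by $n-1$ phases followed by one exponential stage of mean 1, so there are finitely many stages.

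With two jobs and no arrivals, $Q$ is the time of the first completion. The rank of $\mathtt O$ never changes, so the $h$-policy serves it to completion and has $\mathbf E[Q]=\mu$.

Another policy diagnoses $\mathtt R$, finishes it if $N\le n$, and otherwise switches to $\mathtt O$. Let $q=(1-1/n)^n$. Since $\mathbf E[N/n;\,N>n]=2q$, this policy has

$$\mathbf E[Q]=1-2q+q\,(1/n+\mu).$$

This tends to $1-1/e$ as $n\to\infty$ and $\delta\to0$, which proves part 1.

For part 2, fix such jobs and let $\lambda\to0$. A batch finds the system empty with probability $1-\rho$. Under the $h$-policy, $\mathtt R$ then waits at least until $\mathtt O$ completes or another batch arrives. The mean queueing time per batch is thus at least $(1-\rho)\mu/(1+\lambda\mu)$, which tends to $\mu$.

For comparison, serve batches in order of arrival, using the second policy within each batch. By the Pollaczek–Khinchine formula, a batch's mean wait before its service begins tends to 0. The limiting ratio is therefore at least the one found in part 1. ∎

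Job $\mathtt R$ also shows that $\overline M/M$ is unbounded. Its re-solved rank is 1. Giving up after diagnosis unless $N\le\sqrt n$ completes it with probability $\Theta(n^{-1/2})$ at expected cost $O(1/n)$, so its SJP index is $O(n^{-1/2})$.

### 5.2 Mean Response Time with Single Arrivals

Theorem 5.1 concerns light traffic, where queueing time is only part of response time. To obtain a large gap in mean response time, we repeat the diagnosis at many scales in heavy traffic.

**Theorem 5.2.** *There is a multistage M/G/1 queue with single arrivals, and with only deterministic and exponential stages, in which RGP's mean response time exceeds $7/5$ times the optimum.*

*Proof.* Let $K$ be a large integer. Asymptotics are as $K\to\infty$, and implicit constants are absolute.

*The job.* Take independent variables $H$ and $Y$ with

$$\mathbf P\{H>t\}=t^{-2}\quad(t\ge1),\qquad\mathbf P\{Y>y\}=(1-y/2)e^{-y}\quad(0\le y\le2).$$

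Let $X=HY$ if $H\le K$. If $H>K$, let $X$ be an independent exponential variable of mean $K$.

The job has diagnosis stages $1,\dots,K-1$, each of size $1/K$, and it enters stage $k$ exactly when $H>k$. After its last diagnosis stage it enters a repair stage.

- If $H\le K$, the repair stage has deterministic size $\lceil X\rceil\in\{1,\dots,2K\}$.
- If $H>K$, the repair stage is exponential, with size $X$.

The total size $S$ lies in $[X,X+2]$. Choose $\lambda$ so that $\rho=1-1/K$. Then $\lambda=\Theta(1)$.

*Its ranks.* For $y\geq 0$ we have $2y\,\mathbf P\{Y>y\}\ge(y^2e^{-y})'$, with equality when $y\le2$. Hence

$$\mathbf P\{X>x\mid H>k\}=\frac{k^2}{x^2}\int_{x/K}^{x/k}2y\,\mathbf P\{Y>y\}\,dy+\frac{k^2}{K^2}e^{-x/K}\ge e^{-x/k},$$

with equality when $x\le2k$.

During diagnosis stage $k$, the remaining size lies in $[X,X+2]$. Its re-solved rank is at least $k$ by stochastic monotonicity. Taking $b=k+2$ in Definition 3.1 shows that the rank is at most $k+2/(1-1/e)<k+4$. During a deterministic repair stage, the rank is the remaining size.

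Put $\hat Y=\max\{1,Y\}$. When $H\le K$, the job's peak rank therefore lies in $[H\hat Y-1,\,H\hat Y+4]$.

*Three identities.* For $\zeta\in\{Y,\hat Y\}$ and $w\ge2$, conditioning on $Y$ gives

$$\mathbf P\{H\zeta>w\}=\frac{\mathbf E[\zeta^2]}{w^2},\qquad\mathbf E[HY;\,H\zeta>w]=\frac{2\mathbf E[Y\zeta]}w,\tag{4}$$

$$\mathbf E[(HY)^2;\,H\zeta\le w]=2\mathbf E[Y^2]\ln w+O(1).\tag{5}$$

We also have $\mathbf E[X+HY;\,H>K]=O(1/K)$. Call $[\ln K,\,K/\ln K]$ the *main range*.

*Lower bound for RGP.* Tag a job with $H\hat Y=w$ in the main range. Call another job *light* if it has $H\hat Y<w-5$. At some moment the tagged job is chosen for service with rank at least $w-1$, and no light job can then be present.

At that moment, a work-conserving queue fed only by the light jobs would also be empty. The tagged job's expected response time is thus at least the expected time for this stationary queue to empty. By the Pollaczek–Khinchine and busy period formulas, that time is

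$$\frac{\lambda\mathbf E[S^2;\text{light}]}{2\big(1-\lambda\mathbf E[S;\text{light}]\big)^2}.$$

By (4), uniformly on the main range,

$$1-\lambda\mathbf E[S;\text{light}]=\frac1K+\lambda\mathbf E[S;\text{not light}]=(1+o(1))\frac{2\lambda\mathbf E[Y\hat Y]}w.$$

By (5), $\mathbf E[S^2;\text{light}]=(1+o(1))\,2\mathbf E[Y^2]\ln w$. Integrating over the main range against the density $2\mathbf E[\hat Y^2]/w^3$, we find that RGP's mean response time is at least

$$(1-o(1))\,\frac{\mathbf E[Y^2]\,\mathbf E[\hat Y^2]}{\mathbf E[Y\hat Y]^2}\cdot\frac{(\ln K)^2}{4\lambda}.\tag{6}$$

*Upper bound for the optimum.* Give preemptive priority to diagnosis, then to deterministic repairs in order of their full size, and last to exponential repairs.

Let $S_x$ be the part of a job consisting of its diagnosis, together with its repair if that repair is deterministic and has size at most $x$. This work has priority over all other work. A job with a deterministic repair of size at most $x$ leaves no later than the moment this work first runs out. Its expected response time is thus at most

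$$\frac{\lambda\mathbf E[S_x^2]}{2(1-\lambda\mathbf E[S_x])^2}+\frac{x+1}{1-\lambda\mathbf E[S_x]}.\tag{7}$$

For integers $2\le x\le2K$, equations (4) and (5) with $\zeta=Y$ give

$$\mathbf E[S_x^2]\le2\mathbf E[Y^2]\ln x+O(1),\qquad 1-\lambda\mathbf E[S_x]\ge\max\Big\{\frac1K,\ \frac{2\lambda\mathbf E[Y^2]}x-O(1/K)\Big\}.$$

The last maximum is $\Omega(1/x)$, so (7) is $O(x^2\ln x)$ throughout. On the main range, (7) is at most $(1+o(1))\,x^2\ln x/(4\lambda\mathbf E[Y^2])$.

Take $x=\lceil w\rceil$ and integrate against the density $2\mathbf E[Y^2]/w^3$ of $HY$. The main range contributes at most $(1+o(1))(\ln K)^2/(4\lambda)$. The remaining jobs contribute less:

- the rest of $[2,2K]$ contributes $O(\ln K\ln\ln K)$;
- repairs of size at most 2 contribute $O(1)$; and
- exponential repairs contribute $O(\ln K)$, since they have probability $K^{-2}$ and the same busy period argument, applied to all work, bounds their expected response time by $O(K^2\ln K)$.

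The optimal mean response time is therefore at most $(1+o(1))(\ln K)^2/(4\lambda)$.

*The ratio.* Let $\gamma=4e^{-2}-e^{-1}$. Direct integration gives $\mathbf E[Y^2]=4e^{-2}$, $\mathbf E[\hat Y^2]=1+\gamma$, and $\mathbf E[Y\hat Y]=\frac12+\gamma$. By (6), the limit inferior of the response time ratio is at least

$$\frac{4e^{-2}(1+\gamma)}{(\frac12+\gamma)^2}\approx1.4006>\frac75.\qquad∎$$

## 6 Practical Takeaways

**The loss can be certified for a given workload.** When $\overline M$ is tame, Theorem 3.3 bounds RGP's ratio at every load by $\sup_z\overline M_z/\phi_z(\overline M_z)$. The composition law of [1] computes the denominator. The bound is close to 1 unless some state offers a substantial single-job profit at its own re-solved rank, as happens just before a cheap and informative diagnosis.

**A median is enough for a constant factor.** The criterion also applies to much coarser predictions than a full distribution.

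**Proposition 6.1.** *If each stage size is exponential or finitely supported, then serving the job of least median remaining size is a 4-approximation.*

*Proof.* Let $m$ be the smallest median of $X_z$, and set $h(z)=2m$. This rank is tame, as in Theorem 3.2. Taking $b=m$ gives $M_z\le\overline M_z\le2m$. Also, $\phi_z(2m)\ge\mathbf E[\min\{X_z,2m\}]\ge m/2$. Apply Theorem 3.3 with $\beta=1/4$. ∎

## 7 Conclusion

For exponential or finitely supported stage sizes, the optimal multistage policy improves on repeated use of the single-stage Gittins formula by at most a factor $e/(e-1)$. This holds for every load and stage graph. No distributional rank function has a better guarantee for queueing time from arbitrary initial states.

Two questions remain. For mean response time with single arrivals, we have shown only that RGP's worst-case ratio lies between $7/5$ and $e/(e-1)$. Also, Theorem 5.1 covers only rank functions, so a policy that probes jobs without knowing what they might reveal could conceivably do better.

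## References

[1] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Optimal scheduling and exact response time analysis for multistage jobs. arXiv:1805.06865, 2018.

[2] S. Aalto, U. Ayesta, and R. Righter. On the Gittins index in the M/G/1 queue. *Queueing Systems* 63, 2009.

[3] D. Bertsekas. *Dynamic Programming and Optimal Control*, Vol. I. Athena Scientific.

[4] Y. Liu et al. Efficient serving of LLM applications with probabilistic demand modeling. arXiv:2506.14851, 2025.

[5] Z. Scully and L. van Kreveld. When does the Gittins policy have asymptotically optimal response time tail? arXiv:2110.06326, 2021.

[6] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Simple near-optimal scheduling for the M/G/1. *Proc. ACM Meas. Anal. Comput. Syst.* 4(1), 2020.

[7] Z. Scully and L. Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011, 2024.

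[8] S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

[9] H. Beyhaghi and R. Kleinberg. Pandora's problem with nonobligatory inspection. *ACM EC*, 2019.

[10] P. Whittle. Tax problems in the undiscounted case. *J. Appl. Probab.* 42, 2005.

[11] R. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[12] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. *WiOpt*, 2021. arXiv:2111.10703.

## A Deferred Proofs

*Proof of Lemma 2.2.* Given the history on entering a stage, a stopping time specifies one age at which to stop in that stage. Since there are finitely many stages, it suffices to treat service in stage $i$ from age $x$ until age $x'$ or the end of the stage. We may assume that $x'$, which may be infinite, does not exceed the right endpoint of the stage size's support.

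Let $F$ be the stage size's distribution function, let $\overline F=1-F$, and let $v\ge0$ be the expected value of $V(r)$ just after the stage ends. Define

$$g(b)=vF(b)-\int_0^b\overline F(t)\,dt,\qquad G(x)=\sup_{b\in[x,\infty]}g(b).$$

Optimizing the stopping age, as in the composition law of [1], gives

$$\overline F(x)\,V_{\langle i,x\rangle}(r)=G(x)-g(x).$$

The expected service time plus the expected change in $\phi(r)=r-V(r)$ is therefore

$$\frac{G(x)-G(x')}{\overline F(x)}\ge0.$$

Suppose this is positive. The function $g$ is upper semicontinuous on $[x,\infty]$, so it attains $G(x)$ at some age $b$, and necessarily $b<x'$. Then $V_{\langle i,b\rangle}(r)=0$, which means $M_{\langle i,b\rangle}\ge r$. The job reaches this state before stopping with positive probability, which the hypothesis for equality excludes. ∎

*Proof of Lemma 4.3.* For single arrivals this appears in [1, Section 5.4]. The following argument also covers batches.

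Define $\kappa(s[r])=1/(1-\rho[r])$. The function $\rho[r]$ is concave and nondecreasing, so at each $r>0$ it has a supporting line $\alpha+\eta r$ with $0\le\alpha<1$ and $\eta\ge0$. Multiplying the inequality $\rho[r]\le\alpha+\eta r$ by $\kappa(s[r])$ and rearranging gives

$$\kappa(s)\le\frac{1+\eta s}{1-\alpha},$$

with equality at the point of support. Thus $\kappa$ is an infimum of nondecreasing affine functions on $(0,\infty)$, so it is concave and nondecreasing there.

Likewise, $\phi_z(r)$ is the infimum of its supporting lines $\alpha+\eta r$, which have $\alpha,\eta\ge0$. Hence $C_z(s)=\inf\{\alpha\kappa(s)+\eta s\}$ is concave and nondecreasing on $(0,\infty)$. By (1), it is continuous at 0 with $C_z(0)=0$. ∎
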